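\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\proof}{\noindent{\em Proof.\ \ }}
\newcommand{\qed}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\alldiff}{{\tt AllDifferent}}
\newcommand{\alltuples}{{\tt AllTuples}}
\newcommand{\disjoint}{{\tt Disjoint}}
\newcommand{\atmostone}{{\tt AtMost1}}
\newcommand{\gcc}{{\tt Gcc}}
\newcommand{\nvalue}{{\tt NValue}}
\newcommand{\cover}{\textsc{Cover}}

\title{The Complexity of Imposing Elementary Constraints\\ on All Tuples of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many global constraints require an elementary constraint to hold on
every pair, or every tuple, of variables. We determine when
generalised arc consistency can be enforced on such constraints in
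polynomial time. We consider every language of finitely many
elementary constraints that is closed under deleting values. The
elementary constraints are given by tables over a set of values of
unbounded size. They may be conjoined, and some of their arguments may
be constants. We prove a dichotomy. If the language contains
arbitrarily many compatible copies of one small pattern, propagation
is NP-hard, and so is recognising that no propagation is needed.
Otherwise the solutions are described by polynomially many matroids,
which can be listed in polynomial time, and propagation reduces to
matroid intersection. For a single binary elementary constraint, the
dichotomy needs neither conjunctions nor constants. The tractable
languages remain tractable when combined with a global cardinality
constraint and with assignment costs. We also determine which of them
have polynomial-size decompositions into clauses that do not hinder
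propagation.
\end{abstract}

\section{Introduction}

A common way to design a global constraint is to take a small
constraint and impose it everywhere. Imposing $\neq$ on all pairs of
variables gives \alldiff. Imposing it on all pairs drawn from two
different arrays gives \disjoint. Requiring all pairs of set variables
to share at most one element gives \atmostone. These definitions look
alike, but their costs are very different. Generalised arc consistency
(GAC) can be enforced on \alldiff\ by bipartite matching
\cite{regin94}, whilst it is NP-hard to enforce on \disjoint\
\cite{bhhw}.

Bessiere, Hebrard, Hnich and Walsh \cite{bhhw} showed how complexity
results can guide the design of global constraints. They examined the
constraints one at a time, and ended by asking for something more
general. Beldiceanu's framework \cite{beldiceanu} describes a global
constraint by a network of elementary constraints and a property of
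the arcs that hold. Can one tell from these ingredients whether the
constraint is tractable?

We answer this question for complete networks on one or several arrays
(the clique and product generators) in which every arc must hold. The
elementary constraints are arbitrary. They may have any fixed arity,
provided that we also allow constants as arguments and conjunctions of
the resulting networks. The answer depends on one pattern. A
\emph{fork} is a situation in which we can use a value $a$, or two
values $b$ and $c$ together, but $a$ excludes each of $b$ and $c$.
Several forks are \emph{compatible} if their choices can be made
independently. We prove the following for every language of elementary
constraints closed under deleting values.

\begin{itemize}
\item If the number of compatible forks is unbounded, all five
  questions about GAC studied in \cite{bhhw} are NP-hard.
\item If it is bounded, all five are polynomial. Propagation remains
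  polynomial if we add a global cardinality constraint with fixed
  intervals and a bound on a sum of assignment costs.
\item In the bounded case, unit propagation achieves GAC on some
  polynomial-size set of clauses iff the language does not contain
  arbitrarily large copies of \alldiff.
\end{itemize}

The main work lies in the second statement. A constraint with no fork
is a matroid. A constraint with few compatible forks can still have
forks everywhere, and exponentially many maximal solutions. We show
that it is nevertheless a union of polynomially many matroids. Thus, unless
P${}={}$NP, matroid intersection accounts for every tractable language
of this kind. The covering theorem was previously known for graphs
\cite{galby}. Our proof works at every arity. Its key step recovers a
whole matroid from partial information about any one solution that has
no fork nearby.

Section~\ref{sec:back} gives the definitions. Section~\ref{sec:gac}
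proves the dichotomy. Section~\ref{sec:use} applies it to combining,
generalising and decomposing constraints. We discuss related work in
Section~\ref{sec:related} and conclude in Section~\ref{sec:conc}.

\section{Theoretical Background}\label{sec:back}

Each variable $X$ has a finite domain $D(X)$, given as a list. A
\emph{support} for a value of $X$ is a solution of the constraint,
within the domains, that gives $X$ this value. The domains are GAC if
every value has a support. Five questions about GAC are defined in
\cite{bhhw}: whether a given value has a support
(\textsc{GACSupport}), whether the domains are GAC (\textsc{IsItGAC}),
whether there is a solution (\textsc{NoGACWipeOut}), whether given
subdomains are the largest GAC subdomains (\textsc{maxGAC}), and what
those subdomains are (\textsc{GACDomain}). It is shown there that all
five are polynomial if \textsc{NoGACWipeOut} is, and that all five are
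NP-hard if \textsc{IsItGAC} is.

\subsection{Rules and languages}

Fix finitely many \emph{sorts}, one for each array of variables, and
finitely many relation symbols of arity at most $k$, where $k\geq 2$.
A \emph{structure} is a finite set $V$ of values, partitioned into
sorts, with a table for each relation symbol. A \emph{language}
$\Gamma$ is a class of structures closed under renaming values and
under deleting values. For example, we may take all finite
substructures of the integers equipped with any finite list of
relations, or any class of graphs closed under induced subgraphs.

A \emph{rule} is an expression $R(t_1,\ldots,t_j)$ in which each $t_i$
is a constant from $V$ or a star $*$, and at least one is a star. A
multiset of values \emph{satisfies} the rule if $R$ holds whenever the
stars are replaced by distinct occurrences from the multiset. It
satisfies a set $\Sigma$ of rules if it satisfies each of them. We
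write sums of multisets with $+$. Satisfaction is preserved by
removing occurrences, and every violation is witnessed by at most $k$
occurrences.

\begin{definition}
An instance of the constraint type $\alltuples(\Gamma)$ consists of a
structure from $\Gamma$, a set $\Sigma$ of rules, and variables
$X_1,\ldots,X_n$, each with a domain contained in one sort. The
constraint holds iff the multiset of values taken by the variables
satisfies $\Sigma$.
\end{definition}

The language is fixed, whilst the tables and the rules are part of the
input. \alldiff\ is the rule ${\neq}(*,*)$. For \disjoint, we use two
sorts, each holding a copy of the values, and a binary relation that
fails just on the two copies of one value. In the same way, a relation
that should apply only to certain arrays is made true on all other
combinations of sorts.

Suppose that the multiset $\sigma$ satisfies $\Sigma$. Let
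$\Sigma/\sigma$ contain the rules of $\Sigma$, and all rules obtained
from them by replacing some, but not all, of the stars by distinct
occurrences from $\sigma$. Then
\begin{equation}\label{eq:link}
m \mbox{ satisfies } \Sigma/\sigma
\quad\mbox{iff}\quad
m+\sigma \mbox{ satisfies } \Sigma .
\end{equation}

\subsection{Set systems and matroids}

Let $K$ be a non-empty family of subsets of a finite set $E$, closed
under taking subsets. Its members are \emph{independent}, and its
minimal non-members are \emph{circuits}. We call $K$ a
\emph{$k$-system} if all circuits have at most $k$ elements. We store
a $k$-system by listing its members of size at most $k$. If $E$ is a
set of occurrences of values, the subsets of $E$ that satisfy $\Sigma$
form a $k$-system, which we denote by $K(\Sigma,E)$. We write $J+e$
and $J-e$ for adding and removing one element. For $S\in K$, the
\emph{contraction} $K/S$ is
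$\{J\subseteq E\setminus S : J\cup S\in K\}$.

The family $K$ is a \emph{matroid} if, whenever $P,Q\in K$ and
$|P|<|Q|$, there is $e\in Q\setminus P$ with $P+e\in K$. We use three
standard facts about matroids \cite{schrijver}.
\begin{itemize}
\item \emph{Insertion.} If $W$ and $Z$ are independent, then
  $(W\setminus R)\cup Z$ is independent for some $R\subseteq W$ with
  $|R|\leq|Z|$.
\item An independent set plus one element contains at most one
  circuit.
\item Given independence tests for two matroids, we can find in
  polynomial time a common independent set of given size and minimum
  weight, or show that there is none.
\end{itemize}

\section{Complexity of Generalised Arc Consistency}\label{sec:gac}

We first state the dichotomy and prove its negative half. We then show
how to recover one matroid, and how to cover a whole constraint by
matroids. This gives the positive half.

\subsection{Forks}

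\begin{definition}\label{def:forks}
A set $\Sigma$ of rules has \emph{$r$ compatible forks} if there are a
multiset $C$ and triples of values $(a_i,b_i,c_i)$, $1\leq i\leq r$,
such that
\begin{enumerate}
\item $C+\sum_{i\in T}a_i+\sum_{i\notin T}(b_i+c_i)$ satisfies $\Sigma$
  for every $T\subseteq\{1,\ldots,r\}$;
\item both $C+a_i+b_i$ and $C+a_i+c_i$ violate $\Sigma$ for every $i$.
\end{enumerate}
We allow $b_i=c_i$. The \emph{fork number} $\varphi(\Gamma)$ is the
supremum of such $r$ over all structures in $\Gamma$ and all sets of
rules.
\end{definition}

\alldiff\ has no fork. \disjoint\ has a fork for each value $i$, and
these are compatible: $a_i$ is the copy of $i$ in the first sort, and
$b_i=c_i$ is its copy in the second.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language. If $\varphi(\Gamma)$ is finite, all five
questions about GAC on $\alltuples(\Gamma)$ can be answered in
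polynomial time. Otherwise all five are NP-hard.
\end{theorem}

\subsection{Intractable languages}

A language might have many forks only in very large structures, or in
structures that are hard to find. The first lemma excludes this.

\begin{lemma}\label{lem:ramsey}
If $\varphi(\Gamma)=\infty$, we can construct, in time polynomial in
$r$, a structure in $\Gamma$, a set of rules, and $r$ compatible forks
with their multiset $C$. Moreover, all the $a_i$ have the same sort,
as do all the $b_i$ and all the $c_i$.
\end{lemma}

\proof
Take any family of compatible forks. Choose rules $\rho_i$ and
$\rho'_i$ violated by $C+a_i+b_i$ and $C+a_i+c_i$ respectively. The
two violations use a submultiset $C_i$ of $C$ with at most $2k$
occurrences. The $i$th \emph{block} is the list consisting of $a_i$,
$b_i$, $c_i$, the entries of $C_i$, and the constants of $\rho_i$ and
$\rho'_i$. Its \emph{shape} records the size of $C_i$, the sorts of
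all entries, and the relation symbols and star positions of the two
rules. There are finitely many shapes. Hence there are arbitrarily
large families whose blocks all have one fixed shape.

Colour each increasing $k$-tuple of blocks by the equalities and
relations that hold among their entries. There are finitely many
colours. By Ramsey's theorem, there are arbitrarily large families in
which all $k$-tuples have the same colour. Some colour occurs in this
way for infinitely many sizes, and therefore for every size $r\geq k$.
Fix this colour and the shape. They depend only on $\Gamma$.

Each equality and each table entry involves at most $k$ blocks. We can
therefore write down, in polynomial time, the structure induced on the
values of $r$ such blocks. It belongs to $\Gamma$. Keep only their
rules $\rho_i,\rho'_i$, and replace $C$ by the smallest multiset that
contains each of their $C_i$. Condition 1 of
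Definition~\ref{def:forks} still holds as we have only removed rules
and occurrences. Condition 2 holds as we have kept the violations.
\qed

\begin{lemma}\label{lem:hard}
If $\varphi(\Gamma)=\infty$, then \textsc{IsItGAC} is NP-hard on
$\alltuples(\Gamma)$.
\end{lemma}

\proof
We reduce from graph 3-colouring, using the symmetry between colours
as in \cite[Observation 2]{bhhw}. For each vertex $u$, of degree $d$,
and each colour $\gamma$, take forks
$g^{u\gamma}_0,\ldots,g^{u\gamma}_d$ and
$f^{u\gamma}_1,\ldots,f^{u\gamma}_d$. All are drawn from one family
given by Lemma~\ref{lem:ramsey}. Write $a(g),b(g),c(g)$ for the values
of fork $g$. We introduce a ground variable for each occurrence in
$C$, and one variable for each of the following domains:
\begin{itemize}
\item $\{a(g^{u\gamma}_0):\gamma=1,2,3\}$, for each $u$;
\item $\{b(g^{u\gamma}_{j-1}),b(f^{u\gamma}_j)\}$ and
  $\{a(f^{u\gamma}_j),a(g^{u\gamma}_j)\}$, for each $u$, $\gamma$ and
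  $1\leq j\leq d$;
\item $\{c(g^{u\gamma}_j),c(g^{w\gamma}_l)\}$, for each $\gamma$ and
  each edge $uw$, where this is the $j$th edge at $u$ and the $l$th
  at $w$.
\end{itemize}
Each domain lies within one sort. Each entry $a(g)$, $b(g)$ or $c(g)$
is listed at most once. Hence a choice of one entry per domain is a
solution iff it never takes $a(g)$ together with $b(g)$ or $c(g)$.

Given a solution, colour $u$ with the $\gamma$ for which
$a(g^{u\gamma}_0)$ is taken. This forces $b(f^{u\gamma}_1)$, then
$a(g^{u\gamma}_1)$, and so on. Every $a(g^{u\gamma}_j)$ is thus taken.
The variables for the edges then ensure that the colouring is proper.

Conversely, suppose that we have a proper colouring. If $u$ has colour
$\gamma$, take all the listed entries $a(g^{u\gamma}_j)$ and
$b(f^{u\gamma}_j)$. If not, take all the listed entries
$b(g^{u\gamma}_j)$ and $a(f^{u\gamma}_j)$. For each edge and each
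$\gamma$, take the entry of any endpoint whose colour is not $\gamma$.
This is a solution. By permuting the colours, we obtain a solution
that uses any given entry. The domains are therefore GAC iff the graph
is 3-colourable.
\qed

\subsection{Recovering a matroid}

Let $K$ be any $k$-system. A \emph{fork of $K$} is a tuple
$(C,a,b,c)$, where $a,b,c$ are distinct elements outside the set $C$,
such that
\[
C+a\in K,\qquad C+b+c\in K,\qquad C+a+b\notin K,\qquad C+a+c\notin K .
\]
It is \emph{small} if $|C|\leq 2k-4$. The next lemma is a familiar
local form of the matroid axiom.

\begin{lemma}\label{lem:fork}
$K$ is a matroid iff it has no fork. If $(C,a,b,c)$ is a fork, then
$(C',a,b,c)$ is a small fork for some $C'\subseteq C$.
\end{lemma}

\proof
A fork violates the matroid axiom. Conversely, take $P,Q$ violating
the axiom with $|P\setminus Q|$ minimum. Clearly $P\not\subseteq Q$.
Pick $a\in P\setminus Q$. By minimality, we can extend $P-a$ by an
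element $b$ of $Q$ and then by another element $c$ of $Q$. Then
$(P-a,a,b,c)$ is a fork.

For the second claim, choose circuits in $C+a+b$ and in $C+a+c$. The
first contains $a$ and $b$, and the second contains $a$ and $c$. Let
$C'$ consist of their other elements.
\qed

Put $h=4k^2$. We call $I\in K$ \emph{smooth} if no fork $(C,a,b,c)$
has $|I\setminus C|\leq h$. A set $R\subseteq I$ \emph{frees} a set
$Z$ if $(I\setminus R)\cup Z\in K$. We say that $Z$ is \emph{close} to
$I$ if it is freed by some $R$ with $|R|\leq h$. Close sets are
independent, and their subsets are close. Define
\[
N_I=\{J\subseteq E:\mbox{ every }Z\subseteq J\mbox{ with }|Z|\leq k
\mbox{ is close to }I\}.
\]
Smoothness concerns only sets that retain almost all of $I$. It
nevertheless yields a matroid whose members can be very far from $I$.

\begin{lemma}\label{lem:local}
If $I$ is smooth, then $N_I$ is a matroid, $N_I\subseteq K$, and $N_I$
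contains every member of $K$ that includes $I$.
\end{lemma}

\proof
We have $N_I\subseteq K$ because $K$ is a $k$-system. If
$I\subseteq J\in K$, every subset of $J$ is freed by the empty set, so
$J\in N_I$.

For $R\subseteq I$ with $|R|\leq h$, let $M_R=K/(I\setminus R)$. A
fork of $M_R$ would give a fork of $K$ that contradicts smoothness.
Hence $M_R$ is a matroid. If $Z\cap I\subseteq R$, then $Z$ lies in
the ground set of $M_R$, and it is independent there iff $R$ frees it.
Note also that if $R$ frees $Z$, so does every larger subset of $I$.
We need two facts.

\smallskip
(a) \emph{A close set $Z$ is freed by a set of size at most $|Z|$.}
Let $R$ free $Z$, with $|R|\leq h$. Both $R$ and
$Z\setminus(I\setminus R)$ are independent in $M_R$. Insert the second
into the first. The elements removed from $R$ number at most $|Z|$,
and they free $Z$.

\smallskip
(b) \emph{A set of size at most $2k-2$ is in $N_I$ iff it is close.}
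Close sets are in $N_I$. For the converse, let $Z$ be a minimal set
that is not close, with $|Z|\leq 2k-2$. We must show that $|Z|\leq k$.
For each $z\in Z$, use (a) to choose $R_z$ of size at most $2k-3$ that
frees $Z-z$. Fix $y\in Z$ and let $P=(I\setminus R_y)\cup(Z-y)$. Then
$P\in K$. As $Z$ is not close, $P+y$ contains a circuit $D$ of $K$.
Let
\[
R=\big((Z\cup D)\cap I\big)\cup\bigcup_{z\in Z}R_z .
\]
We have $|R|\leq(2k-2)^2+k\leq h$. In $M_R$, the set $Z$ is dependent
and each $Z-z$ is independent, so $Z$ is a circuit. The set
$P'=P\setminus(I\setminus R)$ is independent in $M_R$, and $P'+y$
includes both $Z$ and $D$. Thus $Z$ is the only circuit of $M_R$ in
$P'+y$. Since $D$ is dependent in $M_R$, we get $Z\subseteq D$, and so
$|Z|\leq k$.

\smallskip
Now suppose that the $k$-system $N_I$ is not a matroid. It has a small
fork $(C,a,b,c)$. By (b), the sets $C+a$ and $C+b+c$ are close, whilst
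$C+a+b$ and $C+a+c$ are not. Use (a) to choose sets freeing the first
two, and let $R$ be their union together with $(C+a+b+c)\cap I$. Then
$|R|\leq 6k\leq h$, and $(C,a,b,c)$ is a fork of the matroid $M_R$.
This is impossible.
\qed

There may be exponentially many smooth sets, so we cannot try them
all. We next show how to compute $N_I$ without knowing $I$. Let
$M\subseteq K$ be a matroid. Call a set $Z$ \emph{admissible for $M$}
if, for every $W\in M$ with $|W|\leq k^{k+2}$, there is $R\subseteq W$
with $|R|\leq k$ and $(W\setminus R)\cup Z\in K$. Define
\[
M^+=\{J\subseteq E:\mbox{ every }Z\subseteq J\mbox{ with }|Z|\leq k
\mbox{ is admissible for }M\}.
\]
This is a $k$-system. Taking $W=\emptyset$ shows that
$M^+\subseteq K$. For fixed $k$, we can compute $M^+$ from $M$ and $K$
in polynomial time.

\begin{lemma}\label{lem:recover}
Let $I$ be smooth and let $v\in I$. If $M\subseteq K$ is any matroid
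with $I-v\in M$, then $M^+=N_I$.
\end{lemma}

\proof
A member of $M$ of size at most $k$ can be inserted into $I-v$ by
removing at most $k$ elements. It is therefore close to $I$. Hence
$M\subseteq N_I$. It remains to show that a set $Z$ with $|Z|\leq k$
is close iff it is admissible.

Suppose that $Z$ is close and $W\in M$. Both sets belong to the
matroid $N_I\subseteq K$. Insertion in that matroid gives the required
$R$, so $Z$ is admissible.

Suppose that $Z$ is not close. For each $S\subseteq I-v$ with
$|S|\leq k$, we can then choose a circuit $D_S$ of $K$ inside
$((I-v)\setminus S)\cup Z$. Build a tree with root $\emptyset$, in
which a node $S$ with $|S|<k$ has the children $S+e$ for
$e\in D_S\setminus Z$. It has at most $2k^k$ nodes. Let $W$ be the
union of $D_S\setminus Z$ over all nodes. Then $W\subseteq I-v$, so
$W\in M$, and $|W|\leq k^{k+2}$.

Take any $R\subseteq W$ with $|R|\leq k$, and a deepest node $S$ with
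$S\subseteq R$. The set $D_S\setminus Z$ avoids $S$. If it met $R$,
then $S$ would have a child contained in $R$. So it avoids $R$, and
$D_S\subseteq(W\setminus R)\cup Z$. Hence $Z$ is not admissible.
\qed

\subsection{Covering a constraint by matroids}

The following procedure takes a $k$-system $K$ on $E$ and returns a
list of matroids, each of which is a $k$-system.

\begin{quote}
$\cover(K)$
\begin{enumerate}
\item If $K$ has no small fork, return $K$ alone.
\item Otherwise, consider every small fork $(C,a,b,c)$, every
  $U\supseteq C+a+b+c$ with $|U|\leq h+2k$, and every $G\subseteq U$
  with $G\in K$. Put $A=C+a$, $B=C+b+c$ and
  \[
  K'=\{J\subseteq E\setminus U:\ J\cup A,\ J\cup B,\ J\cup G\in K\}.
  \]
  For each $M'$ returned by $\cover(K')$, list the matroid
  \[
  M=\{J\cup G':\ J\in M',\ G'\subseteq G\}.
  \]
\item For each $M$ listed in step 2, also list $M^+$ if it has no
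  small fork.
\end{enumerate}
\end{quote}

Each $K'$ is a $k$-system on a smaller ground set, so the procedure
terminates. In step 3, $M^+$ is computed with respect to the current
system $K$.

\begin{lemma}\label{lem:correct}
The union of the matroids returned by $\cover(K)$ is $K$.
\end{lemma}

\proof
We use induction on $|E|$. Step 1 is correct by Lemma~\ref{lem:fork}.
Otherwise $K$ has a fork. Everything listed in steps 2 and 3 is a
matroid contained in $K$. Let $J\in K$.

Suppose that $J$ is not smooth. Take a fork $(C^*,a,b,c)$ with
$|J\setminus C^*|\leq h$, and a small fork $(C,a,b,c)$ with
$C\subseteq C^*$. Step 2 considers this small fork with
\[
U=(C+a+b+c)\cup(J\setminus C^*),\qquad G=J\cap U .
\]
Since $J\setminus U\subseteq C^*$, its unions with $A$ and with $B$
are in $K$. Its union with $G$ is $J$. Thus $J\setminus U\in K'$. By
induction it belongs to some $M'$, and $J$ belongs to the
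corresponding $M$.

Suppose that $J$ is smooth. Take a minimal smooth subset $I$ of $J$.
The empty set is not smooth, as $K$ has a fork. So we can pick
$v\in I$, and $I-v$ is not smooth. By the previous case, $I-v$ belongs
to some $M$ listed in step 2. By Lemmas~\ref{lem:local}
and~\ref{lem:recover}, $M^+=N_I$ is a matroid that contains $J$. It is
listed in step 3.
\qed

The conditions on $J\cup A$ and $J\cup B$ in step 2 make the later
forks compatible with the earlier ones. This is what bounds the depth.

\begin{lemma}\label{lem:depth}
If $K=K(\Sigma,E)$ for rules $\Sigma$ over a structure in $\Gamma$,
the recursion in $\cover(K)$ has depth at most
$(2k-3)\varphi(\Gamma)$.
\end{lemma}

\proof
Consider a chain of calls on $K=K_0,K_1,\ldots,K_t$. Give the index
$j$ to the objects used to define $K_j$ from $K_{j-1}$. The sets $U_j$
are pairwise disjoint. For a set $T$ of indices, a \emph{selection on
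$T$} is a union $\bigcup_{j\in T}S_j$ with $S_j\in\{A_j,B_j,G_j\}$. By
induction, a subset of the ground set of $K_j$ belongs to $K_j$ iff
its union with every selection on $\{1,\ldots,j\}$ belongs to $K$.
Since $\emptyset\in K_t$, all selections belong to $K$.

As $C_j+a_j+b_j\notin K_{j-1}$, its union with some selection on
$\{1,\ldots,j-1\}$ contains a circuit of $K$. This circuit contains
both $a_j$ and $b_j$, since otherwise it would lie in a selection. Let
$\sigma_j$ be its part outside $U_j$. Then $|\sigma_j|\leq k-2$, the
set $\sigma_j$ lies in a selection on earlier indices, and
\[
(C_j+a_j+b_j)\cup\sigma_j\notin K .
\]
Define $\tau_j$ in the same way from $C_j+a_j+c_j$.

Join $j$ to each $i<j$ for which $U_i$ meets $\sigma_j\cup\tau_j$.
Every index has at most $2k-4$ earlier neighbours. Greedy colouring
therefore gives a set $T$ of pairwise non-adjacent indices with
$|T|\geq t/(2k-3)$. For $j\in T$, each of $\sigma_j$ and $\tau_j$ lies
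in a selection on indices outside $T$. Viewing sets of occurrences as
multisets of values, let
\[
\Sigma'=\bigcup_{j\in T}\big((\Sigma/\sigma_j)\cup(\Sigma/\tau_j)\big).
\]
A selection on $T$, together with any one of these $\sigma_j$ or
$\tau_j$, lies in a selection and so belongs to $K$. By
(\ref{eq:link}), every selection on $T$ satisfies $\Sigma'$. On the
other hand, $C_j+a_j+b_j$ violates $\Sigma/\sigma_j$, and
$C_j+a_j+c_j$ violates $\Sigma/\tau_j$. Thus the triples
$(a_j,b_j,c_j)$, $j\in T$, are compatible forks of $\Sigma'$ with
$C=\sum_{j\in T}C_j$. Hence $|T|\leq\varphi(\Gamma)$.
\qed

\begin{theorem}\label{thm:cover}
Let $\varphi=\varphi(\Gamma)$ be finite. For any rules $\Sigma$ over a
structure in $\Gamma$, and any finite set $E$ of occurrences,
$K(\Sigma,E)$ is the union of $(|E|+2)^{O(k^3\varphi)}$ matroids. For
fixed $\Gamma$, they can be listed in polynomial time.
\end{theorem}

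\proof
A call to \cover\ makes $(|E|+2)^{O(k^2)}$ recursive calls. It lists
at most two matroids, and does a polynomial amount of work, for each
matroid that they return. The claim follows from
Lemmas~\ref{lem:correct} and~\ref{lem:depth}.
\qed

\subsection{Tractable languages}\label{sec:tractable}

\noindent{\em Proof of Theorem~\ref{thm:main}.\ \ }
Lemma~\ref{lem:hard} gives the negative half. Suppose that
$\varphi(\Gamma)$ is finite. It suffices to decide whether an instance
with $n$ variables has a solution. Let $E$ contain $n$ occurrences of
every value, and list the matroids of Theorem~\ref{thm:cover}.

For each listed matroid $M$, consider the pairs $(X,e)$ in which $e$
is an occurrence of a value in $D(X)$. We define two matroids on these
pairs. In the first, a set is independent if it uses each variable at
most once. In the second, it is independent if its occurrences are
distinct and form a member of $M$. The second is obtained from $M$ by
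replacing elements by parallel copies. A common independent set of
size $n$ gives a solution, since $M\subseteq K(\Sigma,E)$. Conversely,
given a solution, we can allot distinct occurrences to the variables.
These form a member of $K(\Sigma,E)$, and thus of some $M$.
Polynomially many matroid intersections therefore answer the question.
\qed

\section{Using the Dichotomy}\label{sec:use}

We now turn to three design decisions discussed in \cite{bhhw}:
whether to combine constraints, whether to generalise them, and
whether to decompose them.

\subsection{Combining constraints}

Should a clique of identical binary constraints be replaced by one
global constraint? Here the criterion is particularly simple, and
constants play no part. Say that two values \emph{conflict} if the
relation fails on them in at least one order. A value may conflict
with itself.

\begin{corollary}\label{cor:binary}
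Let $\Gamma$ be a language with one binary relation $R$, and consider
the constraint that $R(X_i,X_j)$ holds for all $i\neq j$. Suppose that
there are arbitrarily large families of triples $(a,b,c)$, each family
within one structure, such that $a$ conflicts with $b$ and $c$, $b$
does not conflict with $c$, and there is no conflict between different
triples. Then all five questions about GAC are NP-hard. Otherwise all
five are polynomial.
\end{corollary}

\proof
Such triples are compatible forks of the rule $R(*,*)$, with $C$
empty. Conversely, a violation in Definition~\ref{def:forks} uses both
of the added occurrences, so the violated rule is $R(*,*)$. Compatible
forks therefore give such triples. For the same reason, $R(*,*)$ is
the only rule kept in Lemma~\ref{lem:ramsey}. Now apply
Theorem~\ref{thm:main}.
\qed

For instance, requiring $|X_i-X_j|\geq p$ on integers is NP-hard to
propagate for each $p\geq 2$. We take widely spaced translates of the
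triple $(0,1-p,p-1)$.

Combining two tractable constraints often gives an intractable one.
One useful combination is always safe in our setting. Recall that
\gcc\ with fixed intervals requires each value $v$ to be taken between
$l_v$ and $u_v$ times \cite{regin96}.

\begin{theorem}\label{thm:gcc}
If $\varphi(\Gamma)$ is finite, GAC can be enforced in polynomial time
on the conjunction of $\alltuples(\Gamma)$, a \gcc\ with fixed
intervals on the same variables, and a constraint
$\sum_i w_i(X_i)\leq w$ with integer costs written in binary.
\end{theorem}

\proof
We may assume that $l_v\leq u_v\leq n$. Proceed as in
Section~\ref{sec:tractable}, but put only $u_v$ occurrences of $v$ in
$E$, and mark $l_v$ of them. Occurrences of one value are
interchangeable in $K(\Sigma,E)$. The solutions of the first two
constraints are therefore exactly the assignments given by common
independent sets of size $n$ that use every marked occurrence.

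Give each pair its assignment cost. If its occurrence is marked,
subtract a number larger than the difference in cost between any two
assignments. Find a set of minimum weight over all listed matroids. It
uses as many marked occurrences as possible and, subject to this, has
least cost. This decides whether the conjunction has a solution.
Repeating the test with each variable fixed to each value enforces
GAC.
\qed

\subsection{Generalising constraints}

The reduction in Lemma~\ref{lem:hard} applies to any particular
constraint for which we can write down compatible forks. This makes it
easy to locate the point at which a generalisation becomes hard.

For example, \gcc\ is NP-hard to propagate when variables can be
repeated \cite{bhhw}. Use one sort for the variables that occur once,
and another for those that occur twice. Let every interval be $[0,2]$.
Each value gives a fork, in which $a$ is its copy in the second sort
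and $b=c$ is its copy in the first. These forks are compatible. All
five questions are thus NP-hard even in this restricted case.

As a second example, \atmostone\ requires set variables of cardinality
$d$ to intersect pairwise in at most one element. Each variable ranges
over the sets of that cardinality between a lower and an upper bound.
The hardness proof in \cite{bhhw} is based on $d=2$. That case is in
fact polynomial, but the conclusion drawn there is correct because
hardness begins at $d=3$.

\begin{corollary}
Deciding whether \atmostone\ has a solution is polynomial for $d=2$,
and NP-complete for each fixed $d\geq 3$.
\end{corollary}

\proof
Two sets of size two share at most one element iff they are different.
For $d=2$, we therefore have \alldiff\ on domains of polynomial size.

For $d=3$, we realise the domains of Lemma~\ref{lem:hard} by bounds.
Take an element $p_g$ for each fork $g$. Let $X(g)$ be the variable
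whose domain lists $a(g)$, and take elements $q_X,r_X$ for each such
variable $X$. Put
\[
a(g)=\{p_g,q_{X(g)},r_{X(g)}\},\quad
b(g)=\{p_g,p_{g'},q_{X(g)}\},\quad
c(g)=\{p_g,p_{g''},r_{X(g)}\}.
\]
Here $b(g')$ is the other entry in the domain listing $b(g)$, and
$c(g'')$ is the other entry in the domain listing $c(g)$. Unlisted
entries are not needed. The sets in each domain have two elements in
common, so the domain is described by bounds. We always have
$X(g')\neq X(g)$, $X(g'')\neq X(g)$ and $g'\neq g''$. Hence two sets
from different domains share two elements just when one is $a(g)$ and
the other is $b(g)$ or $c(g)$. As in Lemma~\ref{lem:hard}, there is a
solution iff the graph is 3-colourable. For larger $d$, add $d-3$
private elements to both bounds of every variable.
\qed

\subsection{Decomposing constraints}

A tractable constraint may not need a special propagator at all. A
\emph{CNF decomposition} of a constraint is a set of clauses, possibly
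with extra variables, on which unit propagation achieves GAC for every
choice of domains. Bessiere, Katsirelos, Narodytska and Walsh
\cite{bknw} proved that polynomial-size CNF decompositions exist iff
polynomial-size monotone circuits can decide, from the bits
$[v\in D(X)]$, whether the constraint has a solution. They deduced
from Razborov's lower bound for perfect matching \cite{razborov} that
\alldiff\ has no such decomposition. Among our tractable languages,
this is the only obstacle.

Say that $\Sigma$ \emph{contains \alldiff\ of size $r$} if there are a
multiset $C$ and values $a_1,\ldots,a_r$ such that $C+a_1+\cdots+a_r$
satisfies $\Sigma$, but each $C+a_i+a_i$ violates it. Let
$\psi(\Gamma)$ be the supremum of such $r$ over all structures in
$\Gamma$ and all sets of rules.

\begin{theorem}\label{thm:decomp}
Suppose that $\varphi(\Gamma)$ is finite. Then $\alltuples(\Gamma)$
has CNF decompositions of polynomial size iff $\psi(\Gamma)$ is
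finite.
\end{theorem}

\proof
Suppose that $\psi(\Gamma)=\infty$. For every $r$, we can choose
$a_1,\ldots,a_r$ in one sort. They are necessarily distinct. Keep one
violated rule for each $i$, together with the constants and the
occurrences in $C$ that the violation uses. This leaves $O(r)$ values,
rules and occurrences. Take ground variables for $C$, and $r$ further
variables with domains within $\{a_1,\ldots,a_r\}$. There is a
solution iff these domains have a perfect matching. This needs
monotone circuits of superpolynomial size \cite{razborov}.

Suppose now that $\psi=\psi(\Gamma)$ is finite. Satisfaction is
unchanged if multiplicities above $k$ are reduced to $k$. Call a set
$S$ of values \emph{free for} a multiset $\sigma$ if $\sigma$ plus $k$
copies of each value in $S$ satisfies $\Sigma$. Then $\sigma$ plus any
multiset over $S$ satisfies $\Sigma$.

We first show that every satisfying multiset $m$ has this form with
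$|\sigma|\leq 2k^2\psi$. Reduce its multiplicities to at most $k$.
Extend the result to a maximal satisfying multiset $m^*$ with
multiplicities at most $k$. Call $v$ \emph{limited} if $0<m^*(v)<k$.
For such a $v$, choose a violation in $m^*+v$. It uses all copies of
$v$, of which there are at least two, and so uses at most $k-2$ other
values. Draw an arc from $v$ to each of those that is limited. The
resulting graph has out-degree at most $k-2$, so it can be coloured
with $2k-3$ colours. For any colour class $T$, remove one copy of each
$v\in T$ from $m^*$ to obtain $C$. This exhibits \alldiff\ of size
$|T|$. Hence at most $(2k-3)\psi$ values are limited. We can take
$\sigma$ to be their occurrences in $m$, and $S=\{v:m^*(v)=k\}$.

Next, each satisfying $\sigma$ has only polynomially many maximal free
sets. Apply Theorem~\ref{thm:cover} to $\Sigma/\sigma$, with $2k$
occurrences of each value. For a free set $S$, the set $\hat S$ of all
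occurrences of its values belongs to one of the matroids. Suppose that
$\hat S$ and $\hat S'$ belong to the same matroid, where $S$ and $S'$
are distinct maximal free sets. Take $v\in S'\setminus S$, and insert
$k$ of its occurrences into $\hat S$. At most $k$ elements are
removed, so at least $k$ occurrences of each value of $S$ remain. Then
$S+v$ is free, a contradiction.

We can now write a monotone formula of polynomial size. Take a
disjunction over all assignments to at most $2k^2\psi$ variables whose
multiset $\sigma$ satisfies $\Sigma$, and over all maximal sets $S$
free for $\sigma$. Each disjunct says that the assigned values are in
their domains, and that the domain of every other variable meets $S$.
The formula is true iff there is a solution.
\qed

\section{Related Work}\label{sec:related}

The dichotomy of Bulatov \cite{bulatov} and Zhuk \cite{zhuk} concerns
a fixed finite set of values and arbitrary networks. So does that of
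Bulatov and Marx \cite{bulatovmarx} for problems with a cardinality
constraint. Our setting is the opposite one. The network is complete
and the set of values is unbounded. Cohen et al.\ \cite{cohen} give
structural conditions under which several global constraints can be
solved together. Dalmau \cite{dalmau} studies tractable conjunctions
of {\tt Among} constraints. These results do not classify elementary
constraints imposed on all tuples.

The closest predecessors of Theorem~\ref{thm:cover} come from graph
theory. Balas and Yu \cite{balasyu} showed that a graph with no large
induced matching has polynomially many maximal independent sets. Yolov
\cite{yolov} extended this to hypergraphs of bounded rank with no
large matching as a minor. Our recursion on a conjunction of
contractions, and the thinning argument in Lemma~\ref{lem:depth},
follow his approach. Listing maximal independent sets is not enough
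here, since even \alldiff\ gives exponentially many on the set of
occurrences.

Building on work of Lozin and Mosca \cite{lozinmosca}, Galby, Lima,
Munaro and Nikabadi \cite{galby} considered graphs with no induced
disjoint union of $r$ three-vertex paths. For fixed $r$, they cover
the independent sets by polynomially many induced disjoint unions of
cliques. This is essentially the binary case of
Theorem~\ref{thm:cover}, and the positive half of
Corollary~\ref{cor:binary} could also be derived from it. At higher
arity, general matroids take the place of unions of cliques.
Lemmas~\ref{lem:local} and~\ref{lem:recover} are the new tools that
allow us to find them.

\section{Conclusions}\label{sec:conc}

We have classified the global constraints obtained by imposing rules
of bounded arity on all tuples of variables, for every language closed
under deleting values. There are three kinds of language. Those with
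unboundedly many compatible forks are NP-hard to propagate. Among the
rest, those that contain arbitrarily large copies of \alldiff\ can be
propagated by matroid intersection, but not by a polynomial-size set
of clauses. All the others have polynomial-size CNF decompositions.

Our results have limits. At arity three and above, we classify
languages in which rules may use constants and be conjoined. Both
features are used in Lemma~\ref{lem:depth}. A single constant-free
rule may be tractable even though its language is not, and we have
classified single rules only in the binary case. We have also not
treated networks that depend on the order of the variables, or
properties that compare a count with an input parameter, as \nvalue\
does. These parts of Beldiceanu's framework remain to be classified.

\begin{thebibliography}{99}

\bibitem{balasyu}
E.~Balas and C.~S. Yu.
On graphs with polynomially solvable maximum-weight clique problem.
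\emph{Networks}, 19:247--253, 1989.

\bibitem{beldiceanu}
N.~Beldiceanu.
Global constraints as graph properties on a structured network of
elementary constraints of the same type.
In \emph{Proceedings CP}, 2000.

\bibitem{bhhw}
C.~Bessiere, E.~Hebrard, B.~Hnich, and T.~Walsh.
The complexity of reasoning with global constraints.
\emph{Constraints}, 12:239--259, 2007. arXiv:0903.1139.

\bibitem{bknw}
C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Circuit complexity and decompositions of global constraints.
In \emph{Proceedings IJCAI}, 2009. arXiv:0905.3757.

\bibitem{bulatov}
A.~A. Bulatov.
A dichotomy theorem for nonuniform CSPs.
In \emph{Proceedings FOCS}, 2017.

\bibitem{bulatovmarx}
A.~A. Bulatov and D.~Marx.
The complexity of global cardinality constraints.
\emph{Logical Methods in Computer Science}, 6(4), 2010.

\bibitem{cohen}
D.~A. Cohen, P.~G. Jeavons, E.~Thorstensen, and S.~\v{Z}ivn\'y.
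Tractable combinations of global constraints.
In \emph{Proceedings CP}, 2013. arXiv:1307.2867.

\bibitem{dalmau}
V.~Dalmau.
Conjunctions of among constraints.
In \emph{Proceedings CP}, 2017. arXiv:1706.05059.

\bibitem{galby}
E.~Galby, P.~T. Lima, A.~Munaro, and A.~Nikabadi.
Maximum list $r$-colorable induced subgraphs in $kP_3$-free graphs.
In \emph{Proceedings ESA}, 2025.

\bibitem{lozinmosca}
V.~V. Lozin and R.~Mosca.
Maximum regular induced subgraphs in $2P_3$-free graphs.
\emph{Theoretical Computer Science}, 460:26--33, 2012.

\bibitem{razborov}
A.~A. Razborov.
Lower bounds on monotone complexity of the logical permanent.
\emph{Matematicheskie Zametki}, 37(6):887--900, 1985.

\bibitem{regin94}
J.-C. R\'egin.
A filtering algorithm for constraints of difference in CSPs.
In \emph{Proceedings AAAI}, 1994.

\bibitem{regin96}
J.-C. R\'egin.
Generalized arc consistency for global cardinality constraint.
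In \emph{Proceedings AAAI}, 1996.

\bibitem{schrijver}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{yolov}
N.~Yolov.
Blocker size via matching minors.
\emph{Discrete Mathematics}, 341, 2018.

\bibitem{zhuk}
D.~Zhuk.
A proof of the CSP dichotomy conjecture.
\emph{Journal of the ACM}, 67(5), 2020.

\end{thebibliography}

\end{document}
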